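# Testing a Functional Mean without the Covariance: Oracle Power for Every Small-Signal Kernel-Section Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent Bayesian test for the mean $\mu$ of a Gaussian process models the alternative as a random combination of sections of the covariance function $K$, and replaces $K$ by an estimate. We show that, for priors of this form, $K$ need not be estimated. We construct a Bayes factor that does not involve $K$ and yields exactly valid tests under all symmetric noise distributions, and we compare it with the oracle that knows $K$. The prior on locations and coefficients is arbitrary, and no structure is imposed on $K$. If the squared reproducing kernel norm $\|\mu\|_K^2$ is at most a known number $\kappa$ under the prior, our test is consistent with $(1+C\kappa)m$ Gaussian curves whenever the oracle is consistent with $m$. Here errors are averaged over the prior and $C$ is universal. This order is optimal among tests valid under symmetry. If $\|\mu\|_K$ tends to zero at a known rate, however slow, a sign-flip version attains asymptotically the average power of the Neyman–Pearson oracle, at the cost of an arbitrarily small fraction of the sample. Among priors of the form $\mu=f(K)b$ with $f>0$, only linear $f$ has this property. The main tool is a dimension-free comparison principle for mixtures of product martingales, whose error does not accumulate with the sample size.

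## 1 Introduction

In functional data analysis, the difficulty of distinguishing a Gaussian mean $\mu$ from zero is measured by its norm $\|\mu\|_K$ in the reproducing kernel Hilbert space (RKHS) of the covariance function. This is the functional Mahalanobis distance, and optimal tests depend on $K$ in an essential way. In practice $K$ is unknown, and its empirical version has rank smaller than the sample size.

Existing methods deal with this difficulty in several ways. Some project on a few principal components (Horváth and Kokoszka, 2012), and others work with the Euclidean norm (Bai and Saranadasa, 1996; Chen and Qin, 2010). Power comparable to that available for a known covariance has been obtained for particular alternatives under structural conditions. These include decaying correlations (Hall and Jin, 2010), a sparse precision matrix (Cai et al., 2014), and a low-rank perturbation of a well-conditioned matrix (P. Wang, 2026).

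Berrendero, Coín and Cuevas (2026) propose a Bayesian test whose alternative is a random combination of kernel sections,
$$
\mu_\theta=\sum_{j=1}^p\beta_jK(t_j,\cdot).
$$
They show that inserting a consistent estimator of $K$ preserves their posterior contraction rates. In their results the prior, the covariance and the true mean are fixed. Under the null, $p$ is bounded and the time points are separated. This leaves open how much power is lost by not knowing $K$, especially for rich priors and signals near the limit of detection. Perturbation arguments do not answer the question. If $\|\mu_\theta\|_K^2=\kappa$, the plug-in step changes each log-likelihood by an amount of order $\sqrt n\,\kappa$, which diverges once $\kappa\gg n^{-1/2}$.

We answer this question for a suitable replacement $E_n$ of the plug-in Bayes factor. It depends only on the data, the prior on $(p,t_j,\beta_j)$, and one tuning constant chosen from an upper bound on the signal size. Our results are the following.

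1. If $\|\mu_\theta\|_K^2\le\kappa$ under the prior, consistent detection without $K$ costs at most a factor $1+C\kappa$ in sample size (Theorem 2 and Corollary 3). This holds for Gaussian noise and, more generally, for symmetric noise satisfying a Poincaré inequality. The order $1+C\kappa$ is optimal among tests valid under symmetry (Proposition 5).
2. For Gaussian noise and $\|\mu_\theta\|_K\to0$, an exact level-$\alpha$ test based on $E_n$ asymptotically attains the average power of the best test that knows $K$, up to an arbitrarily small fraction of the sample (Theorem 4). The prior and the covariance may otherwise vary arbitrarily with $n$.
3. This property is special to kernel sections. For a prior placed on $\mu$, or on the standardized mean $K^{-1/2}\mu$, the cost can be arbitrarily large however small the signal is (Theorem 6).

To our knowledge, no such oracle comparison was available for arbitrary priors and covariances.

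The statistic is assembled from known ideas. It uses the logistic form of the Gaussian discrimination problem (Efron, 1975; Berrendero et al., 2023), mixtures of bets (Cover, 1991), and test martingales for symmetry (Ramdas et al., 2020). Our contribution is the analysis of its power. The closest comparison theorems are of Lindeberg or Stein type (Korada and Montanari, 2011; Zou and Reeves, 2026). Their errors add up over the observations, and the third-moment term would here be of order $n\kappa^{3/2}$. That is too large near a detection boundary, where the log Bayes factor is of order one. Kunisky (2024) compares noise models through low-degree second moments, which do not determine power. We prove a comparison in the spirit of the convexity inequality of Kahane (1985), in which the error made at each observation is absorbed by a small relative change of the sample size.

### 1.1 Preliminaries and Notation

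We observe $X_i=\mu+Z_i$ for $i=1,\dots,n$, and test $H_0:\mu=0$. The mean $\mu$ is a continuous function on $[0,1]$. The $Z_i$ are independent copies of a centered process $Z$ with continuous paths and covariance $K$. We assume that the Gaussian law $\mathrm{GP}(0,K)$ also has continuous paths. By linear interpolation, this setting includes every covariance matrix on every finite grid.

A parameter $\theta=(p,t_1,\dots,t_p,\beta_1,\dots,\beta_p)$ determines the function $\mu_\theta$ and the linear functional
$$
\ell_\theta(x)=\sum_{j=1}^p\beta_jx(t_j).
$$
The functional does not depend on $K$, and
$$
\ell_\theta(\mu_{\tilde\theta})=\operatorname{Cov}\big(\ell_\theta(Z),\ell_{\tilde\theta}(Z)\big)=\langle\mu_\theta,\mu_{\tilde\theta}\rangle_K .
$$
A *kernel-section prior* is any probability distribution $\Pi$ for $\theta$. We write $\mathbb E_\mu$ for expectation when the mean is $\mu$, and $\mathbb E_\Pi=\int\mathbb E_{\mu_\theta}\,\Pi(d\theta)$. The prior probability of $H_0$ is $\pi_0\in(0,1)$, and $a=(1-\pi_0)/\pi_0$.

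A prime denotes transposition for vectors, $\circ$ is the entrywise product, and $\preceq$ is the positive semidefinite order. We use the Schur product theorem in the following form: if $S\preceq\tilde S$ and $R\succeq0$, then $R\circ S\preceq R\circ\tilde S$.

### 1.2 Organization of the Paper

Section 2 defines the test, and Section 3 compares it with the oracle. Section 4 gives two examples, and Section 5 discusses the scope of the results. The comparison principle is proved in Appendix A, and the remaining proofs are in Appendix B.

## 2 A Covariance-Free Approach to Bayesian Testing

### 2.1 Likelihood and Prior Distributions

The oracle knows $K$ and observes Gaussian curves, for which the sum is sufficient. To allow any real sample size $m$, let $(S_m)_{m\ge0}$ have independent increments with $S_m\sim\mathrm{GP}(m\mu,mK)$. For Gaussian data and integer $m$ we take $S_m=X_1+\dots+X_m$. The oracle Bayes factor and posterior probability of $H_0$ are
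$$
B_m=\int\exp\Big\{\ell_\theta(S_m)-\frac m2\|\mu_\theta\|_K^2\Big\}\,\Pi(d\theta),\qquad P_m=\frac1{1+aB_m}.
$$
By the Cameron–Martin formula, $B_m$ is the likelihood ratio of the $\Pi$-mixture to the null. Under the null it is a martingale with mean one. Hence
$$
\mathbb E_\Pi P_m=\mathbb E_0\frac{B_m}{1+aB_m},\tag{1}
$$
and this quantity is nonincreasing in $m$ by Jensen's inequality.

The covariance enters $B_m$ only through $\|\mu_\theta\|_K^2$, and conditioning removes this term. Indeed, if $X\sim\mathrm{GP}(\mu_\theta,K)$ and we are given the unordered pair $\{X,-X\}=\{x,-x\}$, then $X=x$ with probability $\{1+\tanh\ell_\theta(x)\}/2$.

We make two changes to this conditional likelihood. We keep it away from zero, and we shrink its argument. For $\delta>0$, put
$$
\lambda=\frac1{1+\delta},\qquad \varphi(x)=\frac12\tanh(2x),
$$
and define
$$
E_n=\int\prod_{i=1}^n\big\{1+\varphi(\lambda\ell_\theta(X_i))\big\}\,\Pi(d\theta),\qquad \hat P_n=\frac1{1+aE_n}.
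$$
Thus $E_n$ is a Bayes factor for the signs of the curves.

Conditioning does not by itself preserve efficiency. The pairs $\{X_i,-X_i\}$ are not ancillary, because the second moment $K+\mu\otimes\mu$ depends on $\mu$. This distinguishes our problem from regression with a random design.

### 2.2 Decision Criteria

We consider two tests at level $\alpha\in(0,1)$. The first rejects when $E_n\ge1/\alpha$.

For the second, let $\hat F_n$ be the conditional law, given the data, of $E_n(s_1X_1,\dots,s_nX_n)$, where the $s_i$ are independent uniform signs. The *sign-flip test* $\psi_n$ rejects when $E_n$ exceeds the $(1-\alpha)$-quantile of $\hat F_n$. It randomizes at equality, so that its rejection probability averaged over the signs is $\alpha$.

Validity requires only the following condition.

**(A1)** The processes $Z$ and $-Z$ have the same law.

**Proposition 1.** *Suppose (A1) holds and $\mu=0$. For every $\Pi$ and $\delta$, the sequence $(E_n)$ is a positive martingale with mean one. Moreover, $\mathbb P_0(\sup_nE_n\ge1/\alpha)\le\alpha$ and $\mathbb E_0\psi_n=\alpha$.*

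The martingale property holds because $\varphi$ is odd and bounded. The other claims follow from Ville's inequality and sign invariance. In particular, the first test remains valid under optional stopping.

## 3 Comparison with the Oracle

For the power analysis we add a condition on the noise. For a finite set of times $\tau$, let $Z(\tau)$ be the vector of values of $Z$ and let $K_\tau$ be its covariance matrix.

**(A2)** There is $\Gamma\ge1$ such that, for every $\tau$ and every continuously differentiable $F$ whose gradient grows at most linearly,
$$
\operatorname{Var}F(Z(\tau))\le\Gamma\,\mathbb E\big[\nabla F(Z(\tau))'K_\tau\nabla F(Z(\tau))\big].
$$

Every centered Gaussian process satisfies (A1) and (A2) with $\Gamma=1$, by the Gaussian Poincaré inequality. By tensorization, both conditions also hold for series expansions with independent symmetric uniform or Laplace scores, with an absolute constant $\Gamma$. The oracle is always the Gaussian one of Section 2.1.

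### 3.1 Finite-Sample Oracle Inequalities

Our first result bounds the posterior probability given to the wrong hypothesis by the corresponding quantity for the oracle.

**Theorem 2.** *Suppose (A1) and (A2) hold. There is $c>0$, depending only on $\Gamma$, such that the following is true for all $n,K,\Pi,\pi_0$, all $\delta>0$ and all $0<\varepsilon\le1/2$. Put*
$$
\kappa=c\,\varepsilon\delta,\qquad \Delta=\Pi\big(\|\mu_\theta\|_K^2>\kappa\big),\qquad m=\frac n{1+\delta}\Big(1-\frac{\varepsilon\delta}{4(1+\delta)}\Big)\ \ge\ \frac n{1+2\delta}.
$$

*(i) If $\Delta=0$, and $\mu$ is a continuous function with $|\ell_\theta(\mu)|\le\kappa$ for $\Pi$-almost every $\theta$, then*
$$
\mathbb E_\mu\hat P_n\le(2/\pi_0)^{\varepsilon}\,\big(\mathbb E_\mu P_m\big)^{1-\varepsilon}.
$$

*(ii) Under the prior mixture,*
$$
\mathbb E_\Pi\hat P_n\le(2/\pi_0)^{\varepsilon}\,\big(\mathbb E_\Pi P_{n/(1+2\delta)}\big)^{1-\varepsilon}+\Delta .
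$$

*(iii) Under the null,*
$$
\mathbb E_0(1-\hat P_n)\le(1+\varepsilon)\,\mathbb E_0\big(1-P_{n/(1+2\delta)^2}\big)+a\Delta .
$$

**Remark.** The constants do not involve the number of time points, their separation, or the spectrum of $K$. Part (i) is a frequentist statement. It does not require $\mu$ to be drawn from the prior, or even to belong to the RKHS.

The theorem translates into a bound on sample size.

**Corollary 3.** *Suppose (A1) and (A2) hold and $\|\mu_\theta\|_K^2\le\kappa$ almost surely under $\Pi$, where $\kappa>0$ is arbitrary. Take $\delta=2\kappa/c$. Suppose that some test based on $m$ Gaussian curves, possibly depending on $K$, has type I error $\alpha_0$ and $\Pi$-averaged type II error $\beta_0$. Then, for all $\alpha\in(0,1)$ and $n\ge(1+4\kappa/c)m$,*
$$
\mathbb P_\Pi(E_n<1/\alpha)\le4\sqrt{\beta_0+\alpha_0/\alpha}.
$$

If $\alpha_0,\beta_0\to0$ along a sequence of problems, the choice $\alpha=\sqrt{\alpha_0}$ makes both errors of our test tend to zero.

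### 3.2 Asymptotic Power

We now assume that the curves are Gaussian, and let the covariance $K_n$, the prior $\Pi_n$ and the constant $\delta_n$ depend on $n$.

**(A3)** We have $\delta_n\to0$, and $\|\mu_\theta\|_{K_n}^2/\delta_n\to0$ in probability under $\Pi_n$.

Fix $\alpha\in(0,1)$. Let $\mathrm{pow}_n(m)$ be the largest $\Pi_n$-averaged power of a level-$\alpha$ test that knows $K_n$ and observes $S_m$. It is attained by the Neyman–Pearson test based on $B_m$, and it is nondecreasing in $m$.

Put $r_n(m)=\mathbb E_0[1/(1+B_m)]$. We call the sequence of problems *stable* if $r_n(m_n)-r_n(n)\to0$ whenever $m_n/n\to1$. This says that the oracle is insensitive to a vanishing relative change of its sample size.

**Theorem 4.** *Suppose the curves are Gaussian and (A3) holds.*

*(i) If the sequence is stable, then $\mathbb E_{\Pi_n}\psi_n-\mathrm{pow}_n(n)\to0$. Moreover, for each fixed $\pi_0$, we have $\hat P_n-P_n\to0$ in probability, both under the null and under the $\Pi_n$-mixture.*

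*(ii) In general, fix $\gamma\in(0,1)$ and let $N=\lceil Vn\rceil$, where $V$ is uniform on $[1-\gamma,1]$ and independent of the data. The test $\psi_N$, computed from the first $N$ curves with $\Pi_n$ and $\delta_n$, has size $\alpha$ and satisfies*
$$
\mathbb E_{\Pi_n}\psi_N\ \ge\ \mathrm{pow}_n\big((1-\gamma)n\big)-o(1).
$$

**Remark.** Since the sequences are arbitrary, part (ii) is uniform over any family of priors and covariances on which (A3) holds uniformly. The random sample size serves only to avoid jumps in the oracle's performance, whose location depends on $K_n$.

### 3.3 On Optimality of the Sample Size and of the Prior

A single alternative already shows that the cost in Corollary 3 cannot be removed. The exponent $\frac12\log(1+\kappa)$ behind the next result is the familiar one for the $t$-test (see H. Wang and Ramdas, 2025).

**Proposition 5.** *Fix a Gaussian alternative with $\|\mu_\theta\|_K^2=\kappa>0$, and let $\alpha\to0$. The oracle can achieve $\beta_0+\alpha_0/\alpha\to0$ with $m\sim2\kappa^{-1}\log(1/\alpha)$ curves. Consider tests based on $n$ curves whose power at this alternative tends to one.*

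*(i) If they have level $\alpha$ under every centered Gaussian law, then $\liminf n/m\ge\kappa/\log(1+\kappa)$.*

*(ii) If they have level $\alpha$ under every symmetric law, then $\liminf n/m\ge1+\kappa/3$.*

We finally ask whether the form of the prior matters. On a grid of $G$ points, a combination of kernel sections is a vector $\mu=Kb$. More generally, one may place a prior on $b\in\mathbb R^G$ and set $\mu=f(K)b$. The choice $f=1$ gives a prior on the mean itself. The choice $f(x)=\sqrt x$ gives a prior on the standardized mean, as for a $g$-prior.

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 6.** *Let $f:(0,\infty)\to(0,\infty)$, take distinct $x_1,x_2>0$, and put*
$$
h_i=\frac{f(x_i)}{x_i},\qquad \mathrm{eff}=\frac{4h_1h_2}{(h_1+h_2)^2}.
$$
*For every $n$, $\kappa>0$ and $\varepsilon>0$ there are $G$ and $b\in\mathbb R^G$ with the following property. For any test based on $n$ observations that has level $\alpha$ under all centered Gaussian laws, there is a positive definite $K$ with $\|f(K)b\|_K^2=\kappa$ such that its power against $\mathcal N(f(K)b,K)$ is at most*
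$$
\Phi\big(\sqrt{\mathrm{eff}\cdot n\kappa}-z_\alpha\big)+\varepsilon .
$$

The oracle power here is $\Phi(\sqrt{n\kappa}-z_\alpha)$. Unless $f(x)/x$ is constant, we can arrange $\mathrm{eff}<1$. Taking $\kappa=1/n$ then shows that no test can have the property of Theorem 4, even for point priors on $b$. If $f(x)=x^s$ with $s\neq1$, the efficiency can be made arbitrarily small.

## 4 Examples

**The Gaussian slab.** Berrendero, Coín and Cuevas (2026) draw independent $\mathcal N(0,v^2)$ coefficients given the time points. If $\bar p$ is the prior mean of $p$, then
$$
\int\|\mu_\theta\|_K^2\,\Pi(d\theta)\le v^2\,\bar p\,\sup_tK(t,t).
$$
Suppose $v_n^2\bar p_n\to0$, and take $\delta_n=(v_n^2\bar p_n)^{1/2}$. By Markov's inequality, (A3) holds for all covariances with uniformly bounded variances. The number of kernel sections may be unbounded and much larger than $n$.

**Many weak impact points.** On a grid of $G$ points with $K(t,t)=1$, choose $p$ points at random. Give them coefficients $\pm\sqrt{2r\log G/n}$ with independent uniform signs, where $r>0$ is fixed. For $K=I$ this is the sparse detection problem of Ingster (1997) and Donoho and Jin (2004). For other covariances the detection boundary depends on $K$. The prior mean of $\|\mu_\theta\|_K^2$ is always $2rp\log G/n$. Hence, when $p\log G=o(n)$, one test satisfies Theorem 4(ii) for all correlation matrices at once. The boundary itself never has to be computed.

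## 5 Discussion

A kernel-section prior is a prior on the natural parameter $K^{-1}\mu$ of the Gaussian family. We have shown that, for such a prior, the cost of an unknown covariance is controlled by the size of the signal in one curve. Neither the dimension nor the complexity of the prior enters the bound.

The results have several limits. The oracle uses the same prior as our test, so we do not obtain minimax adaptation over classes whose least favorable prior depends on $K$. The power guarantees require $\delta$ to be chosen from an upper bound on the signal size, although validity does not. Our constants are not optimized, and we have not studied computation. In particular, the coefficients in $E_n$ can no longer be integrated in closed form.

For large $\kappa$ and tests required to be valid only under Gaussian noise, our bounds leave the worst-case cost between the orders $\kappa/\log\kappa$ and $\kappa$. We also do not know whether the estimation of impact points admits a similar oracle comparison.

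## Appendix A. A Comparison Principle for Product Martingales

Let $\xi$ and $\zeta$ be random vectors in $\mathbb R^d$ on the same probability space, and put $\Sigma=\mathbb E\zeta\zeta'$. For $\omega>0$ and $\Gamma\ge1$, consider the following conditions.

**(C1)** $\mathbb E\xi=0$, and $1/3\le1+\xi_j\le3$ for all $j$.

**(C2)** $\zeta$ is symmetric, and $\mathbb E(z'\zeta)^4\le5\Gamma(z'\Sigma z)^2$ for all $z\in\mathbb R^d$.

**(C3)** There is $U\succeq0$ with all $U_{jj}\le1$ such that
$$
\Sigma\preceq\omega U,\qquad \mathbb E(\xi-\zeta)(\xi-\zeta)'\preceq\omega^2\,U\circ\Sigma .
$$

Let $\xi^{(1)},\xi^{(2)},\dots$ be independent copies of $\xi$, and let $W$ be a Brownian motion with covariance $\Sigma$. For $w\in[0,\infty)^d$, define
$$
A_n=\sum_{j}w_j\prod_{i=1}^n\big(1+\xi^{(i)}_j\big),\qquad \tilde A_s=\sum_jw_j\,e^{W_j(s)-s\Sigma_{jj}/2}.
$$

**Theorem 7.** *There is $C_0\ge1$, depending only on $\Gamma$, with the following property. Suppose (C1)–(C3) hold, $0<\eta\le1/37$, and $\rho:=C_0\omega/\eta\le1/2$. Then, for all $n$ and $w$,*
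$$
\mathbb E\frac1{1+A_n}\le(1+2\eta)\,\mathbb E\frac1{1+\tilde A_s}\qquad\text{if } s\ge(1+\rho)n,\tag{2}
$$
$$
\mathbb E\frac{A_n}{1+A_n}\le(1+2\eta)\,\mathbb E\frac{\tilde A_s}{1+\tilde A_s}\qquad\text{if } s\le(1-\rho)n.\tag{3}
$$

The reciprocal is a natural test function because of its link with $\chi^2$ comparisons of channels (Makur and Polyanskiy, 2018). It cannot be used directly, since its Hessian has rank one and does not control the error $\xi-\zeta$. We add a small correction built from the Drury–Arveson kernel (Arveson, 1998), for which multiplication by $U$ is bounded.

**Proof.** Write $\sigma=\omega/\eta\le1$ and $\bar\eta=\eta/(1-\eta)\le1/36$. Constants denoted by $C$, $C_1$ or $C_2$ are at least one and depend only on $\Gamma$.

*Step 1: a seminorm.* Since $|U_{jk}|\le1$, we may define $R_{jk}=1/(1-\eta U_{jk})$. The matrix $R$ is the sum of the entrywise powers of $\eta U$, so $R\succeq0$. It satisfies
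$$
R=\mathbf 1\mathbf 1'+\eta\,U\circ R .
$$
In particular, $U\circ R\preceq R/\eta$. For $h\in\mathbb R^d$ put
$$
M(h)=\eta\,h'(U\circ R)h,\qquad \|h\|^2=h'Rh=(\mathbf 1'h)^2+M(h).
$$
If a random vector $Y$ has second-moment matrix $S$, then $\mathbb E\|Y\circ h\|^2=h'(R\circ S)h$. Hence (C3) and the Schur product theorem give, for every $h\in\mathbb R^d$,
$$
\mathbb E\|\zeta\circ h\|^2\le\sigma\|h\|^2,\qquad \mathbb E\|(\xi-\zeta)\circ h\|^2\le\frac{\omega^2}{\eta}\,h'(R\circ\Sigma)h\le\sigma^2\,\mathbb E\|\zeta\circ h\|^2.\tag{4}
$$

*Step 2: the corrected function.* For $x\in[0,\infty)^d$ let $L=L(x)=1+\mathbf 1'x$ and
$$
\Psi(x)=\frac1L+\frac{M(x)}{L^3}.
$$
The entries of $\eta\,U\circ R$ are at most $\bar\eta$, so $0\le M(x)\le\bar\eta(L-1)^2$. It follows that $\|x\|^2\le2L^2$ and
$$
\frac1L\le\Psi(x)\le\frac1L+\bar\eta\,\min\Big\{\frac1L,\ 1-\frac1L\Big\}.\tag{5}
$$
Let $M(\cdot,\cdot)$ be the bilinear form associated with $M$. We have $|\mathbf 1'h|\le\|h\|$ and $|M(x,h)|\le L\sqrt{M(h)}/6$. The product rule therefore gives
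$$
\big|D^k\Psi(x)[h_1,\dots,h_k]\big|\le CL^{-k-1}\prod_{i=1}^k\|h_i\|,\qquad k\le4.\tag{6}
$$
The second derivative satisfies
$$
L^3D^2\Psi(x)[h,h]=2\|h\|^2-\frac{12(\mathbf 1'h)M(x,h)}{L}+\frac{12(\mathbf 1'h)^2M(x)}{L^2}\ \ge\ \|h\|^2,
$$
because the middle term has absolute value at most $2|\mathbf 1'h|\sqrt{M(h)}\le\|h\|^2$. Define
$$
Q(x)=\tfrac12\,\mathbb E\,D^2\Psi(x)[\zeta\circ x,\zeta\circ x],\qquad v=v(x)=L^{-2}\,\mathbb E\|\zeta\circ x\|^2 .
$$
The preceding bounds yield
$$
v\le2\sigma,\qquad \frac v{2L}\le Q(x)\le\frac{Cv}L.\tag{7}
$$

*Step 3: one discrete factor.* Fix $x$, and put $h=\xi\circ x/L$, $g=\zeta\circ x/L$ and $u=h-g$. Then $\mathbb E\|g\|^2=v$, and $\mathbb E\|u\|^2\le\sigma^2v$ by (4). The variable $\|g\|^2$ is a sum of squares of linear forms in $\zeta$. Minkowski's inequality and (C2) give
$$
\mathbb E\|g\|^4\le5\Gamma v^2\le C\sigma v.
$$
Also $\|h\|\le3$, since $|\xi_j|\le2$ and $0<R_{jk}\le1+\bar\eta$. Considering separately the cases $\|u\|\le\|g\|$ and $\|u\|>\|g\|$, we find $\|h\|^4\le16\|g\|^4+36\|u\|^2$. Thus
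$$
\mathbb E\|h\|^2\le4v,\qquad \mathbb E\|h\|^4\le C\sigma v .
$$

The segment from $x$ to $x+Lh$ stays in the nonnegative orthant, and $L(\cdot)\ge L(x)/3$ on it. Taylor's formula, (6) and $\mathbb Eh=0$ show that
$$
\mathbb E\Psi(x+Lh)-\Psi(x)=\frac{L^2}2\,\mathbb E D^2\Psi(x)[h,h]+\frac{L^3}6\,\mathbb E D^3\Psi(x)[h,h,h]+O(\sigma v/L).
$$
By (6) and the Cauchy–Schwarz inequality, replacing $h$ by $g$ in the two main terms costs at most
$$
\frac CL\,\mathbb E\Big[\|u\|\big(\|g\|+\|h\|+\|g\|^2+\|h\|^2\big)\Big]\le\frac{C\sigma v}L .
$$
After this replacement the quadratic term is $Q(x)$, and the cubic term vanishes by symmetry. Using (7), we obtain
$$
\big|\mathbb E\Psi\big((\mathbf 1+\xi)\circ x\big)-\Psi(x)-Q(x)\big|\le C_1\sigma\,Q(x).\tag{8}
$$

*Step 4: one Gaussian factor.* Let $x_s$ have coordinates $x_je^{W_j(s)-s\Sigma_{jj}/2}$. This diffusion has generator
$$
\mathcal GF(x)=\tfrac12\,\mathbb E\,D^2F(x)[\tilde\zeta\circ x,\tilde\zeta\circ x],
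$$
where $\tilde\zeta$ is an independent copy of $\zeta$. Thus $\mathcal G\Psi=Q$. Differentiating $Q$ twice in a direction $k$ gives
$$
2D^2Q[k,k]=\mathbb E\Big\{D^4\Psi[\zeta\circ x,\zeta\circ x,k,k]+4D^3\Psi[\zeta\circ x,\zeta\circ k,k]+2D^2\Psi[\zeta\circ k,\zeta\circ k]\Big\}.
$$
By (6),
$$
|D^2Q(x)[k,k]|\le CL^{-3}\big(v\|k\|^2+\mathbb E\|\zeta\circ k\|^2\big).
$$
Take $k=\tilde\zeta\circ x$. Then $\mathbb E\|k\|^2=L^2v$. Applying (4) conditionally on $\zeta$ gives $\mathbb E\|\tilde\zeta\circ\zeta\circ x\|^2\le\sigma L^2v$. Hence, by (7),
$$
|\mathcal GQ(x)|\le C(v^2+\sigma v)/L\le C_2\sigma\,Q(x).
$$
The functions $\Psi$, $Q$ and $\mathcal GQ$ are bounded on the orthant, so Dynkin's formula applies. By Gronwall's inequality, $\mathbb EQ(x_s)$ lies between $e^{-C_2\sigma s}Q(x)$ and $e^{C_2\sigma s}Q(x)$. Consequently, for $0\le s\le2$,
$$
se^{-2C_2\sigma}Q(x)\le\mathbb E\Psi(x_s)-\Psi(x)\le se^{2C_2\sigma}Q(x).\tag{9}
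$$

*Step 5: iteration.* Set $C_0=2C_1+4C_2$. Since $\rho=C_0\sigma\le1/2$,
$$
(1-\rho)e^{2C_2\sigma}\le1-C_1\sigma,\qquad 1+C_1\sigma\le(1+\rho)e^{-2C_2\sigma}.
$$
Define $\mathcal TF(x)=\mathbb EF((\mathbf 1+\xi)\circ x)$ and $\mathcal S_sF(x)=\mathbb EF(x_s)$. By (8) and (9),
$$
\mathcal S_{1-\rho}\Psi\le\mathcal T\Psi\le\mathcal S_{1+\rho}\Psi
$$
on the whole orthant. These operators preserve order. They also commute, because they multiply the coordinates by independent factors. Induction gives
$$
\mathcal S_{(1-\rho)n}\Psi\le\mathcal T^n\Psi\le\mathcal S_{(1+\rho)n}\Psi .
$$
Evaluating at $w$ and using (5), we get
$$
\mathbb E\frac1{1+A_n}\le(1+\bar\eta)\,\mathbb E\frac1{1+\tilde A_{(1+\rho)n}},\qquad (1-\bar\eta)\,\mathbb E\frac{A_n}{1+A_n}\le\mathbb E\frac{\tilde A_{(1-\rho)n}}{1+\tilde A_{(1-\rho)n}}.
$$
Both $1+\bar\eta$ and $1/(1-\bar\eta)$ are at most $1+2\eta$. Finally, $\mathbb E[1/(1+\tilde A_s)]$ is nondecreasing in $s$, because $\tilde A_s$ is a martingale. This proves (2) and (3). ∎

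## Appendix B. Proofs

### B.1 Finite-Sample Oracle Inequalities

Fix $\mu$ and $\kappa>0$ with $\lambda\kappa\le1$. Write $q_\theta=\ell_\theta(\mu)$, and let
$$
\Theta_{\kappa,\mu}=\{\theta:\ \|\mu_\theta\|_K^2\le\kappa,\ |q_\theta|\le\kappa\}.
$$
We separate each factor of $E_n$ into its mean and a fluctuation by putting
$$
\zeta_\theta=\lambda\ell_\theta(Z),\qquad \bar\varphi_\theta=\mathbb E\varphi(\lambda q_\theta+\zeta_\theta),\qquad 1+\xi_\theta=\frac{1+\varphi(\lambda q_\theta+\zeta_\theta)}{1+\bar\varphi_\theta}.
$$
Let $\xi_\theta^{(i)}$ be the same variable computed from $Z_i$. The corresponding fluctuation for the oracle is
$$
e_\theta(m)=\exp\Big\{\ell_\theta(S_m-m\mu)-\frac m2\|\mu_\theta\|_K^2\Big\}.
$$

**Lemma 8.** *Suppose (A1) and (A2) hold. For $\theta\in\Theta_{\kappa,\mu}$,*
$$
\log(1+\bar\varphi_\theta)\ge\lambda q_\theta-9\lambda^2\kappa|q_\theta|.\tag{10}
$$
*For any finite collection of parameters in $\Theta_{\kappa,\mu}$, the vectors $(\xi_\theta)$ and $(\zeta_\theta)$ satisfy (C1)–(C3) with $\omega=60\Gamma\lambda\kappa$. For any finite measure $\nu$ on $\Theta_{\kappa,\mu}$, Theorem 7 holds with this $\omega$ and with*
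$$
A_n=\int\prod_{i=1}^n\big(1+\xi_\theta^{(i)}\big)\,\nu(d\theta),\qquad \tilde A_s=\int e_\theta(\lambda^2s)\,\nu(d\theta).
$$

**Proof.** Let $\dot\varphi$ denote the derivative of $\varphi$. We have $|\varphi|\le1/2$, $0<\dot\varphi\le1$ and $1-\dot\varphi(x)\le4x^2$. By (A1), $\mathbb E\varphi(\zeta_\theta)=0$, so
$$
\bar\varphi_\theta=\lambda q_\theta\int_0^1\mathbb E\dot\varphi(t\lambda q_\theta+\zeta_\theta)\,dt .
$$
Since $\mathbb E(t\lambda q_\theta+\zeta_\theta)^2\le2\lambda\kappa$, it follows that
$$
|\bar\varphi_\theta|\le\lambda|q_\theta|,\qquad |\bar\varphi_\theta-\lambda q_\theta|\le8\lambda^2\kappa|q_\theta|.
$$
Now (10) follows from $\log(1+x)\ge x-x^2$ for $x\ge-1/2$.

Take $\theta_1,\dots,\theta_d\in\Theta_{\kappa,\mu}$ and index all quantities by $j$. Then $\Sigma_{jk}=\lambda^2\langle\mu_{\theta_j},\mu_{\theta_k}\rangle_K$. Condition (C1) is immediate. Applying (A2) to $(z'\zeta)^2$ gives $\operatorname{Var}\{(z'\zeta)^2\}\le4\Gamma(z'\Sigma z)^2$, which proves (C2).

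As a function of $\zeta_j$, the centered variable $\xi_j-\zeta_j$ has derivative
$$
\chi_j=\frac{\dot\varphi(\lambda q_j+\zeta_j)}{1+\bar\varphi_j}-1 .
$$
We have $|\chi_j|\le8(\lambda q_j+\zeta_j)^2+2\lambda\kappa\le18\lambda\kappa+16\zeta_j^2$. By (C2), $(\mathbb E\chi_j^2)^{1/2}\le54\sqrt\Gamma\,\lambda\kappa$. Applying (A2) to $z'(\xi-\zeta)$ for every $z$ gives
$$
\mathbb E(\xi-\zeta)(\xi-\zeta)'\preceq\Gamma\,(\mathbb E\chi\chi')\circ\Sigma .
$$
Thus (C3) holds with $U=\Sigma/\omega+\Gamma\,\mathbb E\chi\chi'/\omega^2$, whose diagonal entries are at most $1/60+(54/60)^2<1$.

For the last assertion, we may assume that $\nu$ has total mass $|\nu|>0$. Draw $\theta_1,\theta_2,\dots$ independently from $\nu/|\nu|$, independently of all other variables. Apply Theorem 7 conditionally on the first $d$ draws, with $w_j=|\nu|/d$. The integrands are nonnegative with mean one, so they are almost surely $\nu$-integrable. As $d\to\infty$, the sums converge almost surely to the integrals by the law of large numbers. Bounded convergence completes the proof. ∎

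#### Proof of Theorem 2

Take $c=1/(2400\,C_0\Gamma)$, $\eta=\varepsilon/20$ and $\gamma=\varepsilon(1-\lambda)/4$. Then $m=\lambda n(1-\gamma)$. Since $\lambda\delta=1-\lambda$, we have $\lambda\kappa=4c\gamma\le1$. With $\omega=60\Gamma\lambda\kappa$ we obtain
$$
\rho=\frac{1-\lambda}2,\qquad 9\lambda\kappa\le\gamma,\qquad \lambda^2(1+\rho)n\le m,\qquad \lambda^2(1-\rho)n\ge\frac n{(1+2\delta)^2}.\tag{11}
$$

(i) We prove the claim for any measure $\Pi$ of mass at most one on $\Theta_{\kappa,\mu}$. Put $y_\theta=mq_\theta$ and $y^-_\theta=\max\{-y_\theta,0\}$. By (10), (11) and $2\gamma/(1-\gamma)\le\varepsilon$,
$$
n\log(1+\bar\varphi_\theta)\ge n\lambda\big(q_\theta-\gamma|q_\theta|\big)\ge y_\theta-\varepsilon y_\theta^- .
$$
Hence $aE_n\ge A_n$, where $A_n$ is as in Lemma 8 with $\nu(d\theta)=ae^{y_\theta-\varepsilon y_\theta^-}\Pi(d\theta)$. By (2) and (11),
$$
\mathbb E_\mu\hat P_n\le(1+2\eta)\,\mathbb E\frac1{J_\varepsilon},\qquad\text{where}\quad J_t=1+a\int e^{y_\theta-ty_\theta^-}e_\theta(m)\,\Pi(d\theta).
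$$
Note that $J_0=1/P_m$.

Put $I=a\int e_\theta(m)\,\Pi(d\theta)$, so that $\mathbb EI\le a$. Since $e^{y+y^-}\le e^y+1$ and $J_0\ge1$, we have $J_{-1}\le J_0(1+I)$. The function $t\mapsto\log J_t$ is convex, so
$$
J_\varepsilon\ge J_0\,(J_0/J_{-1})^\varepsilon\ge J_0\,(1+I)^{-\varepsilon}.
$$
Hölder's inequality and $P_m\le1$ now give
$$
\mathbb E\frac1{J_\varepsilon}\le\mathbb E\big[P_m(1+I)^\varepsilon\big]\le(\mathbb E_\mu P_m)^{1-\varepsilon}(1+a)^\varepsilon .
$$
The claim follows from $1+a=1/\pi_0$ and $1+2\eta\le2^\varepsilon$.

(ii) Let $\Pi^\kappa$ be the restriction of $\Pi$ to $\{\|\mu_\theta\|_K^2\le\kappa\}$. Let $E_n^\kappa\le E_n$ and $B_m^\kappa\le B_m$ be the corresponding integrals. For $\theta,\theta_*$ in this set, $|\ell_\theta(\mu_{\theta_*})|\le\kappa$ by the Cauchy–Schwarz inequality. Apply (i) with $\Pi^\kappa$ and $\mu=\mu_{\theta_*}$, integrate over $\theta_*$, and use Jensen's inequality. This gives
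$$
\mathbb E_\Pi\hat P_n\le\Delta+(2/\pi_0)^\varepsilon\Big(\int\mathbb E_{\mu_{\theta_*}}\frac1{1+aB_m^\kappa}\,\Pi^\kappa(d\theta_*)\Big)^{1-\varepsilon}.
$$
The integral equals $\mathbb E_0[B_m^\kappa/(1+aB_m^\kappa)]$. By (1), it is at most $\mathbb E_\Pi P_m\le\mathbb E_\Pi P_{n/(1+2\delta)}$.

(iii) Under the null, $\bar\varphi_\theta=0$. We have
$$
1-\hat P_n\le\frac{aE_n^\kappa}{1+aE_n^\kappa}+a(E_n-E_n^\kappa).
$$
The last term has mean $a\Delta$. For the first term, apply (3) with $\nu=a\Pi^\kappa$, the last inequality in (11), and $B^\kappa\le B$. ∎

#### Proof of Corollary 3

Take $a=\alpha$ and $\varepsilon=1/2$. If $\psi$ is the given test, then (1) yields
$$
\mathbb E_\Pi P_m\le\mathbb E_0\min\{B_m,1/\alpha\}\le\mathbb E_0\big[(1-\psi)B_m+\psi/\alpha\big]=\beta_0+\alpha_0/\alpha .
$$
On $\{E_n<1/\alpha\}$ we have $\hat P_n>1/2$. Since $n/(1+2\delta)\ge m$ and $2/\pi_0\le4$, the result follows from Markov's inequality and Theorem 2(ii). ∎

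### B.2 Asymptotic Power

#### Proof of Theorem 4

(i) It suffices to prove the conclusions along a further subsequence of any given subsequence. Under the null, $E_n$ and $B_n$ have mean one. We may therefore assume that $(E_n,B_n)$ converges in distribution to a finite pair $(E,B)$. By (A3), we can choose $\varepsilon_n\to0$ so that
$$
\Delta_n=\Pi_n\big(\|\mu_\theta\|_{K_n}^2>\kappa_n\big)\to0,\qquad \kappa_n=c\,\varepsilon_n\delta_n .
$$

*Step 1: stability.* For $m\le\tilde m$, the martingale property gives
$$
r_n(\tilde m)-r_n(m)=\mathbb E_0\frac{(B_{\tilde m}-B_m)^2}{(1+B_m)^2(1+B_{\tilde m})}.
$$
By stability and tightness, $B_{m_n}-B_n\to0$ in null probability whenever $m_n/n\to1$. Thus $B_{m_n}$ converges in distribution to $B$.

*Step 2: the sign-flip distribution.* Let $E_n^{(1)}$ and $E_n^{(2)}$ be the statistics computed from two independent sign flips of the same null sample. Let $\xi,\zeta,U$ be as in Lemma 8 and its proof, with $\mu=0$ and $\kappa=\kappa_n$. For independent uniform signs $s_1,s_2$, consider the doubled vectors
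$$
(s_1\xi,s_2\xi),\qquad (s_1\zeta,s_2\zeta).
$$
They satisfy (C1), because now $|\xi_j|\le1/2$. Their second-moment matrices are block diagonal, so they satisfy (C3) with $U\oplus U$. They satisfy (C2) with $\Gamma=2$, since centered jointly Gaussian variables obey
$$
\mathbb E(s_1Y_1+s_2Y_2)^4\le6\,(\mathbb EY_1^2+\mathbb EY_2^2)^2 .
$$

Fix $a_1,a_2\ge0$, and weight the two blocks by $a_1\Pi_n^{\kappa_n}$ and $a_2\Pi_n^{\kappa_n}$. Apply (2) and (3) with $\eta=\varepsilon_n/20$, passing from sums to integrals as in Lemma 8. Here $\rho=O(\delta_n)$, so $\lambda^2(1\pm\rho)\to1$. The two Gaussian blocks are independent. The discarded part of the prior changes each Bayes factor by $\Delta_n$ in $L^1$. By Step 1,
$$
\mathbb E_0\frac1{1+a_1E_n^{(1)}+a_2E_n^{(2)}}\ \longrightarrow\ \mathbb E\frac1{1+a_1B^{(1)}+a_2B^{(2)}},
$$
where $B^{(1)},B^{(2)}$ are independent copies of $B$.

These transforms determine the law of a nonnegative pair. Indeed, they give the Stieltjes transform of every nonnegative linear combination, and hence the joint Laplace transform. By tightness, $(E_n^{(1)},E_n^{(2)})$ converges in distribution to $(B^{(1)},B^{(2)})$. In particular, $E$ and $B$ have the same law.

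We now use the argument of Hoeffding (1952). For bounded continuous $F$, the first two moments of $\int F\,d\hat F_n$ converge to $\mathbb EF(B)$ and $(\mathbb EF(B))^2$. Therefore $\hat F_n$ converges weakly, in null probability, to the law of $B$.

*Step 3: the posterior probabilities merge.* Put $Y_n=(1+B_n)/(1+E_n)$. Then
$$
\mathbb E_0Y_n=\mathbb E_0\frac1{1+E_n}+\mathbb E_{\Pi_n}\frac1{1+E_n}.
$$
The first term tends to $\mathbb E[1/(1+B)]$ by Step 2. By Theorem 2(ii) with $a=1$, together with (1) and Step 1, the upper limit of the second is at most $\mathbb E[B/(1+B)]$. Hence $\limsup\mathbb E_0Y_n\le1$.

By Fatou's lemma, $Y=(1+B)/(1+E)$ has $\mathbb EY\le1$. Also $\mathbb E\log Y=0$, because $E$ and $B$ are integrable and equally distributed. Thus $\mathbb E[Y-1-\log Y]\le0$, which forces $Y=1$ almost surely. So $Y_n\to1$ in probability, and Scheffé's lemma gives
$$
\mathbb E_0|Y_n-1|=(\mathbb E_0+\mathbb E_{\Pi_n})\Big|\frac1{1+E_n}-\frac1{1+B_n}\Big|\ \longrightarrow\ 0.\tag{12}
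$$
This proves the claim on posterior probabilities for $\pi_0=1/2$. The posterior probability for any other fixed $\pi_0$ is a uniformly continuous function of that for $\pi_0=1/2$.

*Step 4: power.* For a law $F$ on $[0,\infty)$ with mean at most one, let
$$
\Lambda(F)=\int_0^{1-\alpha}F^{-1}(u)\,du.
$$
The integrand is at most $1/\alpha$ by Markov's inequality, so $\Lambda$ is bounded and weakly continuous on this set of laws. By the Neyman–Pearson lemma, $1-\mathrm{pow}_n(n)$ is the value of $\Lambda$ at the null law of $B_n$.

The law $\hat F_n$ has mean one, so $\psi_n=1$ whenever $E_n>1/\alpha$. On the complementary event, $|B_n-E_n|\le(1+1/\alpha)|Y_n-1|$. By (12),
$$
1-\mathbb E_{\Pi_n}\psi_n=\mathbb E_0[(1-\psi_n)B_n]=\mathbb E_0[(1-\psi_n)E_n]+o(1)=\mathbb E_0\Lambda(\hat F_n)+o(1).
$$
By Step 2, both type II errors converge to the value of $\Lambda$ at the law of $B$. This proves (i).

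(ii) The size is $\alpha$ by Proposition 1. The functions $u\mapsto r_n(un)$ are nondecreasing and bounded. By Helly's theorem, any subsequence has a further subsequence along which they converge pointwise. At each continuity point $u>0$ of the limit, the problems with sample sizes $\lceil un\rceil$ are stable. Part (i) then gives
$$
\mathbb E_{\Pi_n}\psi_{\lceil un\rceil}-\mathrm{pow}_n(\lceil un\rceil)\to0 .
$$
There are at most countably many discontinuities. Integrating over $u\in[1-\gamma,1]$ and using the monotonicity of $\mathrm{pow}_n$ completes the proof. ∎

### B.3 On Optimality of the Sample Size and of the Prior

#### Proof of Proposition 5

The oracle has $\beta_0=\Phi(z_{\alpha_0}-\sqrt{m\kappa})$. Choose $\alpha_0=\alpha/\log(1/\alpha)$, and let $m$ be the least integer with $\sqrt{m\kappa}\ge z_{\alpha_0}+\sqrt{z_{\alpha_0}}$. Then $\beta_0+\alpha_0/\alpha\to0$ and $m\sim2\kappa^{-1}\log(1/\alpha)$.

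(i) Compare $\mathrm{GP}(\mu_\theta,K)$ with the null law $\mathrm{GP}(0,K+\mu_\theta\otimes\mu_\theta)$. The residual $X-\mu_\theta\ell_\theta(X)/\kappa$ has the same distribution under both, and is independent of $\ell_\theta(X)$. The Kullback–Leibler divergence is therefore that of $\mathcal N(\sqrt\kappa,1)$ from $\mathcal N(0,1+\kappa)$, which is $\frac12\log(1+\kappa)$. For a level-$\alpha$ test with power $1-o(1)$, the data processing inequality gives
$$
\frac n2\log(1+\kappa)\ge(1-o(1))\log(1/\alpha)-\log2 .
$$
This proves (i).

(ii) The equal mixture of $\mathrm{GP}(\mu_\theta,K)$ and $\mathrm{GP}(-\mu_\theta,K)$ is symmetric. Its $n$-fold product dominates $2^{-n}\mathrm{GP}(\mu_\theta,K)^{\otimes n}$. Hence $\alpha\ge2^{-n}(1-o(1))$, and $\liminf n/m\ge\kappa/\log4$. This is at least $1+\kappa/3$ when $\kappa\ge3$. When $\kappa\le3$, use (i) and
$$
\frac{\kappa}{\log(1+\kappa)}\ge\sqrt{1+\kappa}\ge1+\frac\kappa3. \qquad∎
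$$

#### Proof of Theorem 6

Let $w_i=w/f(x_i)$, where $w$ is chosen so that $w_1+w_2=1$. Take a symmetric $2\times2$ matrix $K_0$ with eigenvalues $x_1,x_2$, whose unit eigenvectors have squared first coordinates $w_1,w_2$. For $2\le j\le G$, let $K^{(j)}$ be block diagonal, equal to $K_0$ on coordinates $(1,j)$ and to the identity on the others.

Put $b=(\beta,0,\dots,0)'$ and $\mu^{(j)}=f(K^{(j)})b$. This vector is supported on coordinates $(1,j)$, and
$$
\|\mu^{(j)}\|_{K^{(j)}}^2=\beta^2\sum_{i=1}^2w_i\frac{f(x_i)^2}{x_i}=\beta^2w(h_1+h_2).
$$
Choose $\beta>0$ to make this equal to $\kappa$. For every $j$, the first coordinate has mean $\mu_1=2\beta w$ and variance $\sigma_1^2=w(1/h_1+1/h_2)$. Thus $\mu_1^2/\sigma_1^2=\mathrm{eff}\cdot\kappa$.

Let $\mathbb Q$ be the law of a sample with independent coordinates, the first being $\mathcal N(\mu_1,\sigma_1^2)$ and the others standard normal. Let $Y_j\in\mathbb R^n$ collect the $j$th coordinates of the observations. The uniform mixture over $j$ of the laws $\mathcal N(\mu^{(j)},K^{(j)})^{\otimes n}$ has $\mathbb Q$-density
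$$
\frac1{G-1}\sum_{j=2}^GD(Y_1,Y_j),
$$
where $D$ is a ratio of conditional densities that does not depend on $j$ or $G$. Given $Y_1$, the summands are independent and identically distributed under $\mathbb Q$, with mean one. By the law of large numbers and Scheffé's lemma, the mixture is within $\varepsilon$ of $\mathbb Q$ in total variation once $G$ is large.

The test has level $\alpha$ under the centered version of $\mathbb Q$. By the Neyman–Pearson lemma, its power against $\mathbb Q$ is at most $\Phi(\sqrt{\mathrm{eff}\cdot n\kappa}-z_\alpha)$. Its average power over $j$ exceeds this by at most $\varepsilon$, so some $K^{(j)}$ satisfies the claim. ∎
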